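# Smooth Orbital MCMC and Its Speed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact MCMC transitions usually end with an accept/reject test, which makes them discontinuous. We determine the cost of removing this discontinuity while keeping the target exactly invariant. Consider a sampler that evaluates $T$ points of an orbit, is exact for all well-conditioned log-concave targets, and is $\Lambda$-Lipschitz in the log-density values that it reads. We prove that on the standard Gaussian it moves a distance $O(T\sqrt{\log(T(2+\Lambda))})$, whatever the dimension $d$. We attain this bound with explicit measure-preserving diffeomorphisms, obtained by softening the escaping test of Orbital MCMC. As a result, moving across the Gaussian takes $\Theta(\sqrt{d/\log\Lambda})$ evaluations for $\mathrm{poly}(d)\le\Lambda\le e^{\sqrt d}$. In particular, such a sampler needs derivatives of size $e^{\Omega(\sqrt d)}$ to match the $d^{1/4}$ cost of Hamiltonian Monte Carlo.

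## 1 Introduction

Many MCMC algorithms move the state with a deterministic map and then correct its error with a test. The standard example is Hamiltonian Monte Carlo (HMC) (Duane et al., 1987), which crosses a $d$-dimensional Gaussian in $O(d^{1/4})$ gradient evaluations (Beskos et al., 2013). When such a transition becomes a layer of a learned model, one would also like it to be invertible and differentiable. The ideal layer is a diffeomorphism that preserves the target. Neklyudov and Welling (2020) observe that such a map would always pass their orbital test, but they regard it as out of reach for most targets.

Earlier constructions achieve parts of this goal. Murray and Elliott (2012), Neal (2012), and Xu and Campbell (2025) turn Metropolis kernels into measure-preserving bijections, which jump at the boundary of the acceptance region. Dropping the test gives smoothness but loses invariance (Zhang et al., 2021). Slice sampling can be differentiated if the endpoints of the slice are found by root finding (Zoltowski et al., 2021). One can also keep the jumps and estimate their contribution with coupled chains (Arya et al., 2024).

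Lower bounds are known for particular algorithms (Lee et al., 2021). For arbitrary approximate samplers on well-conditioned targets, the known bounds are logarithmic in $d$ (Chewi et al., 2023), and a recent preprint shows that no polynomial bound holds (OpenAI, 2026). To our knowledge, the cost of being both exact and smooth has not been quantified.

This paper determines that cost for orbital samplers. We first soften the escaping test, which gives measure-preserving diffeomorphisms for every smooth target with a known bound on the Hessian of its log-density (Section 3). We then prove our main result, a dimension-free limit on how far an exact sampler can move, given its number of queries and its Lipschitz constant (Section 4). Finally, we show that the construction attains this limit up to a constant factor (Section 5).

## 2 Background

The target is $p\propto e^{-U}$ on $\mathbb R^d$, where $U\in C^\infty$ and $e^{-U}$ is integrable. We write $\mathcal U_L$ for the potentials with $\|\nabla^2U\|\le L$ in operator norm, and $\mathcal W\subset\mathcal U_2$ for those with $\frac12I\preceq\nabla^2U\preceq2I$. The letters $c,C$ denote positive absolute constants. The gap of a kernel with stationary transition $x\to y$ is
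$$\inf_f\ \frac{\mathbb E(f(y)-f(x))^2}{2\operatorname{Var}_pf}.$$

### 2.1 Escaping orbital kernel

Let $z$ consist of $x$ and auxiliary variables, with joint density $p(z)$. The escaping kernel of Neklyudov and Welling (2020) moves from $z$ to $f(z)$ with probability $g(z)$ and otherwise stays. It preserves $p$ whenever the diffeomorphism $f$ preserves a density $q\le p$ and
$$g(z)=q(z)/p(z).\tag{1}$$
Unlike the Metropolis test, (1) does not refer to the proposed point. Our construction uses this property.

### 2.2 Exact samplers and their sensitivity

A *sampler* receives a point $x$ and a variable $\xi\sim\nu$ that holds its momenta and other randomness. The law $\nu$ does not depend on $U$. The sampler queries points $x_0=x,x_1,\dots,x_{T-1}$ and outputs $y=x_T$. A query returns the value of $U$ and all its derivatives. Each $x_i$ is a measurable function of $(x,\xi)$ and the earlier answers. We count only queries, and all other computation is exact and free.

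The sampler is *exact* for $U$ if $(x,\xi)\sim p\otimes\nu$ implies $y\sim p$. Probabilities below refer to this input distribution.

Fix $U$ and $(x,\xi)$. For $a=(a_0,\dots,a_{T-1})\in\mathbb R^T$, run the sampler with its $i$-th value answer replaced by $U(x_i)+a_i$ and with true derivative answers. Call the resulting points $x_i(a)$, and put $y(a)=x_T(a)$.

- The *sensitivity* $\Lambda(x,\xi)$ is the least $\Lambda\in[0,\infty]$ such that $|x_i(a)-x_i(a')|\le\Lambda\|a-a'\|_\infty$ for all $a,a'$ and all $i\le T$.
- The *feedback* $k(x,\xi)$ is the number of queries $i<T$ whose location $x_i(a)$ depends on $a$.

For a differentiable program, the sensitivity measures the largest derivative of its points with respect to the log-density values. The Metropolis test has infinite sensitivity.

We always have $k\le T-1$. We call a sampler *orbital* if $k=0$. Such a sampler computes its trajectory from derivatives, and uses the values only to choose an output, which may lie anywhere. This covers HMC, as well as the kernels of Neklyudov and Welling (2020) on gradient-based orbits of bounded length.

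## 3 Smooth orbital kernel

### 3.1 Derivation of the smooth test

Suppose that a whole flow $(\phi_\theta)_{\theta\in\mathbb R}$ preserves $q\le p$. The same test (1) is then valid for every $\theta$, so we can shorten a move gradually before rejecting it.

Fix $\eta\in(0,1)$ and a smooth function $\chi:(0,\infty)\to[0,1]$ that equals $1$ on $(0,1-\eta]$, vanishes on $[1,\infty)$, and satisfies $|\chi'|\le2/\eta$. For $u\in(0,1)$ define
$$F_\theta(z,u)=\Big(z',\ u\,\frac{g(z')}{g(z)}\Big),\qquad z'=\phi_{\theta\chi(u/g(z))}(z).\tag{2}$$
If $\chi$ were the indicator of $(0,1)$, this would be the escaping kernel. The uniform variable is that of slice sampling (Neal, 2003), and its rescaling follows Murray and Elliott (2012) and Neal (2012). Slowing a flow by a function of a conserved quantity is a standard device in smooth dynamics.

**Proposition 1** (Smooth escaping test). *Let $0<q\le p$ be smooth densities on a manifold $Z$, and let $\phi$ be a smooth flow preserving $q$. Then $(F_\theta)$ is a smooth flow on $Z\times(0,1)$ preserving $p(z)\,dz\,du$.*

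*Proof.* The substitution $\bar u=u/g(z)$ carries $p\,dz\,du$ to $q\,dz\,d\bar u$ on $\Omega=\{0<\bar u<1/g(z)\}$. It turns (2) into $(z,\bar u)\mapsto(\phi_{\theta\chi(\bar u)}(z),\bar u)$, a smooth flow on $Z\times(0,\infty)$ that preserves $q\,dz\,d\bar u$. Since $g\le1$, the set $\Omega$ consists of the invariant set $Z\times(0,1)$ and of points with $\bar u\ge1$, which are fixed. Hence $\Omega$ is invariant. ∎

### 3.2 A closed-form algorithm

It remains to find $q$ with finitely many queries. Let $U\in\mathcal U_L$. Introduce a momentum $v\sim\mathcal N(0,I)$ and, as in Titsias and Papaspiliopoulos (2018), a noisy copy $\bar x\sim\mathcal N(x,I/(Ld))$ of the state. By Taylor's theorem,
$$g(x,\bar x)=\exp\Big(U(x)-U(\bar x)-\nabla U(\bar x)\cdot(x-\bar x)-\tfrac L2|x-\bar x|^2\Big)\in\big[e^{-L|x-\bar x|^2},1\big].\tag{3}$$
Under $q=g\cdot p(x,\bar x,v)$, the law of $x$ given $\bar x$ is $\mathcal N(\mu,\sigma^2I)$, where
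$$\sigma^{-2}=L(d+1),\qquad\mu=\bar x-\sigma^2\nabla U(\bar x).$$
Rotations of the pair $((x-\mu)/\sigma,v)$ therefore preserve $q$. Taking $\theta=\pi/2$ and $\eta=1/2$ in (2) gives the following map.

> **Algorithm 1** (Smooth orbital map, closed form)
>
> **Input:** $(x,\bar x,v,u)$.
>
> 1. $\vartheta\gets\frac\pi2\,\chi(u/g(x,\bar x))$.
> 2. $y\gets\mu+(x-\mu)\cos\vartheta+\sigma v\sin\vartheta$.
> 3. $v'\gets v\cos\vartheta-\sigma^{-1}(x-\mu)\sin\vartheta$.
>
> **Output:** $(y,\ \bar x,\ v',\ u\,g(y,\bar x)/g(x,\bar x))$.

**Proposition 2** (Closed-form map). *For $U\in\mathcal U_L$, Algorithm 1 is a $C^\infty$ diffeomorphism preserving the joint distribution. As a sampler with $\xi=(\bar x-x,v,u)$, it is orbital, has $T=2$, and satisfies $\Lambda(x,\xi)\le4\pi(|x-\mu|+\sigma|v|)$. If $\nabla^2U\succeq mI$ with $m>0$ and $\xi$ is resampled at each step, its gap is at least $cm/(Ld)$.*

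*Proof.* See Appendix A.1.

Here and below, one further query at $y$ is used to update the auxiliary variables.

### 3.3 Moving along a leapfrog orbit

For longer moves, we replace $\bar x$ by an orbit. Put $z=(x,v)$ and $H(z)=U(x)+|v|^2/2$. Let $\Phi_h$ be one velocity Verlet (leapfrog) step of length $h$. It preserves volume, and its inverse is $\Phi_{-h}$. Fix $N\ge1$ and $\varepsilon>0$ with $L\varepsilon^2\le1$, and interpolate the orbit by
$$\Gamma_{j+\tau}=\Phi_{\tau\varepsilon}\circ\Phi_\varepsilon^{\,j},\qquad0\le j<N,\quad0\le\tau\le1.$$

As in the periodic flows of Neklyudov and Welling (2020), we add a uniform phase $t\in\mathbb T=\mathbb R/\mathbb Z$. Choose an even smooth schedule $s:\mathbb T\to[0,N]$ that equals $0$ on $I_0=[-\frac{1-\eta}4,\frac{1-\eta}4]$ and $N$ on $I_1=I_0+\frac12$. Between these arcs, let it pass through the $N$ unit intervals in turn, pausing at each integer, with $|s'|\le4N/\eta$.

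A state $(z,t)$ determines an orbit through $z_0=\Gamma_{s(t)}^{-1}(z)$. For $0\le j\le N$, write $z_j=\Phi_\varepsilon^{\,j}(z_0)$, $H_j=H(z_j)$ and $D_j=D(z_j)$, where
$$D(x,v)=10L\varepsilon^2\big(|v|^2+\varepsilon^2|\nabla U(x)|^2\big).$$
For $s(t)=j+\tau$, define
$$q(z_0,t)=\exp\big(-(1-\tau)H_j-\tau H_{j+1}-\tau(1-\tau)D_j\big).\tag{4}$$
Appendix A.2 shows that $g=q\,e^{H(z)}\le1$, with equality when $s(t)$ is an integer. For fixed $z_0$, the density $q$ is preserved by translations in the coordinate
$$M(t)=\int_0^tq(z_0,t')\,dt'\Big/\int_0^1q(z_0,t')\,dt'.$$

To control the sensitivity, we switch the motion off on orbits where $q$ is very uneven. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $|\psi'|\le2$. For a threshold $B\in[0,\infty]$, put
$$S=\log\sum_{j=0}^Ne^{H_j+D_j}+\log\sum_{j=0}^Ne^{-H_j},\qquad\zeta=\psi(S-B),$$
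with $\zeta=1$ if $B=\infty$.

> **Algorithm 2** (Smooth orbital map, leapfrog)
>
> **Input:** $(z,t,u)$.
>
> 1. Compute the orbit $z_0,\dots,z_N$, and from it $q$, $M$ and $\zeta$.
> 2. $t'\gets M^{-1}\big(M(t)+\frac12\,\zeta\,\chi(u/g(z,t))\big)$.
> 3. $z'\gets\Gamma_{s(t')}(z_0)$.
>
> **Output:** $(z',\ t',\ u\,g(z',t')/g(z,t))$.

Step 2 integrates and inverts a known function of one variable, so it needs no queries.

**Theorem 1** (Smooth orbital kernel). *For $U\in\mathcal U_L$, Algorithm 2 is a $C^\infty$ diffeomorphism of $\mathbb R^{2d}\times\mathbb T\times(0,1)$ preserving $e^{-H(z)}dz\,dt\,du$. As a sampler with $\xi=(v,t,u)$, it is orbital and has $T=N+2$. Moreover:*

1. *For every $U\in\mathcal U_L$ and every input, $\Lambda(x,\xi)\le50\,N\eta^{-2}L^{-1/2}e^{2B}$.*
2. *Fix $z$ and put $z^\pm=\Phi_\varepsilon^{\pm N}(z)$. Conditionally on $t\in I_0$, if $S\le B$, then $z'=z^+$ with probability at least $(1-\eta)\min\{1,e^{H(z)-H(z^+)}\}$. The same holds for $I_1$ and $z^-$.*

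*Proof.* See Appendix A.2.

For $B=\infty$, part 2 and the symmetry of $v$ show that the kernel on $x$ makes the moves of HMC with at least $(1-\eta)^2$ times their probability. So smoothness alone costs almost nothing. The next section shows that the cost lies in the size of the derivatives.

## 4 Speed limit

Consider first a sampler that queries $x$ and a proposal at distance $r$, and interpolates between them according to their density ratio. As the ratio changes, its output passes through unqueried points, where the density may be smaller than expected by a factor $e^{-cr^2}$. Exactness allows it to stop there only rarely. This suggests a sensitivity exponential in $r^2$.

Two difficulties stand between this example and a general bound. In high dimension the output can go around a region of low density, and a single gradient can reveal where that region is. We handle both by adding to $U$ a radial staircase that is centered at the output and flat at every query. The staircase changes only the value answers. Those answers in turn move the output, so we find the staircase as a fixed point. This fixed point lives in $\mathbb R^T$, which makes the bound independent of $d$.

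**Theorem 2** (Speed limit). *Let $\lambda>0$. Suppose a $T$-query sampler is exact for every potential $U+w$ with $w\in C_c^\infty(\mathbb R^d)$ and $\|\nabla^2w\|\le\lambda$. Then on the target $U$, for all $r>0$, $\Lambda\in[0,\infty)$ and $k\in\{0,\dots,T-1\}$,*
$$\mathbb P\big(|y-x|\ge r,\ \Lambda(x,\xi)\le\Lambda,\ k(x,\xi)\le k\big)\le64\,T^3(2+\Lambda\lambda r)\exp\Big(-\frac{\lambda r^2}{20480\,T^2(k+1)^2}\Big).$$

*Proof.* See Appendix A.3.

The theorem does not assume that the sampler is reversible, invertible, or built from an integrator.

**Corollary 1** (Well-conditioned targets). *Suppose a $T$-query sampler is exact on $\mathcal W$. Suppose that on the standard Gaussian it has sensitivity at most $\Lambda$ and feedback at most $k$, with probability at least $1-d^{-2}$. Then*
$$\mathbb E|y-x|^2\le\Delta^2:=CT^2(k+1)^2\log\big(T(2+\Lambda)\big).$$
*Its gap is therefore at most $\Delta^2/(2d)$. A stationary chain of $n$ such steps satisfies $\mathbb E|X_n-X_0|^2\le n^2\Delta^2$, even if its auxiliary variables persist between steps.*

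*Proof.* See Appendix A.4.

For example, any such sampler with $T=d^{o(1)}$ and $\log\Lambda=d^{o(1)}$ has gap at most $d^{-1+o(1)}$, however it places its queries. This is the scaling of random-walk Metropolis.

For $T=O(1)$ and polynomial $\Lambda$, the gap is $O(\log d/d)$. Algorithm 1 with $L=2$ belongs to this class, because its sensitivity on the Gaussian has second moment $O(1)$. By Proposition 2, it is optimal in the class up to the logarithm.

Both algorithms use a known bound $L$. Some prior information of this kind is necessary, which makes precise the difficulty noted by Neklyudov and Welling (2020).

**Corollary 2** (Unrestricted targets). *If a sampler is exact for all smooth positive densities, then $y=x$ almost surely on the event $\Lambda(x,\xi)<\infty$.*

*Proof.* In Theorem 2, take $k=T-1$ and let $\lambda\to\infty$. Then take the union over rational $r$ and $\Lambda$. ∎

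## 5 Study of the Gaussian target

We now compare the construction with the limit. On a Gaussian, $D_j$ is of order $\varepsilon^2d$, and a leapfrog step has length of order $\varepsilon\sqrt d$. Thus the threshold $B\asymp\log\Lambda$ permits a distance of order $\sqrt{\log\Lambda}$ per query.

**Theorem 3** (Sharpness). *Let $d\ge1$, $T\ge3$ and $\Lambda\ge T^C$. For suitable parameters, Algorithm 2 makes $T$ queries, is exact on $\mathcal U_2$, and has sensitivity at most $\Lambda$ for all these targets and all inputs. On the standard Gaussian it satisfies*
$$\mathbb P\Big(|y-x|\ge c\min\big\{T\sqrt{\log\Lambda},\ Td^{1/4},\ \sqrt d\big\}\Big)\ge\tfrac12.$$

*Proof.* See Appendix A.5.

Every exact sampler has $\mathbb E|y-x|^2\le4d$ on this target. Combining Corollary 1 and Theorem 3, for $T\ge3$ and $T^C\le\Lambda\le e^{\sqrt d}$ we obtain
$$\sup\ \big(\mathbb E|y-x|^2\big)^{1/2}\ \asymp\ \min\big\{T\sqrt{\log\Lambda},\ \sqrt d\big\}.\tag{5}$$
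The supremum is over orbital $T$-query samplers that are exact on $\mathcal W$ and have sensitivity at most $\Lambda$.

Now let $d$ be large and $d^C\le\Lambda\le e^{\sqrt d}$. Consider the total number of queries that a stationary chain of such steps needs to reach mean squared displacement $cd$. By Corollary 1, either $T\ge\sqrt d$ or $nT=\Omega(\sqrt{d/\log\Lambda})$. By Theorem 3, a single step with $T=2+\lceil\sqrt{d/\log\Lambda}\,\rceil$ suffices. The optimal total is therefore $\Theta(\sqrt{d/\log\Lambda})$.

| Sensitivity of one step | Optimal total number of queries |
|---|---|
| $d^C$ | $\Theta(\sqrt{d/\log d})$ |
| $\exp(d^\alpha)$, $0<\alpha<1/2$ | $\Theta(d^{(1-\alpha)/2})$ |
| $\exp(\sqrt d)$ | $\Theta(d^{1/4})$, as for HMC |

## 6 Conclusion

The escaping orbital test can be softened into an exactly measure-preserving diffeomorphism. The resulting trade-off (5) between distance, queries and sensitivity is optimal among orbital samplers.

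Sensitivity is a worst case over the values that the sampler may read, so our bound does not directly give the variance of a gradient estimator on a fixed target. Two questions remain open. We do not know whether the factor $k+1$ in Theorem 2 is needed for samplers with feedback. We also do not know whether the construction can give a single ergodic diffeomorphism, with no resampling of auxiliary variables.

## A Proofs

### A.1 Closed-form map

Smoothness, invertibility and invariance follow from Proposition 1. The position $y$ needs queries only at $x$ and $\bar x$.

Offsets change $\log g$ by $a_0-a_1$, and $\sup_{\bar u}|\bar u\chi'(\bar u)|\le4$. Hence $\vartheta$ is $4\pi$-Lipschitz in $a$. Since $|\partial y/\partial\vartheta|\le|x-\mu|+\sigma|v|$, the sensitivity bound follows.

The maps $F_{\pi/2}$ and $F_{-\pi/2}$ are mutually inverse. By the symmetry $v\mapsto-v$, they induce the same kernel $P$ on $x$. Thus $P$ is reversible.

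We use the following standard consequence of isoperimetry and Cheeger's inequality (see Andrieu et al., 2024). Suppose $\nabla^2U\succeq mI$, the kernel $P$ is $p$-reversible, and $\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-\omega$ whenever $|x-x'|\le\delta$. Then the gap of $P$ is at least $c\,\omega^2\min\{1,m\delta^2\}$.

When $u\le g/2$, the output is $\mu+\sigma v$. Put $\delta^2=1/(L(d+2))$. We have
$$e^{-L|x-\bar x|^2}\mathcal N\big(\bar x\mid x,I/(Ld)\big)=(1+2/d)^{-d/2}\,\mathcal N(\bar x\mid x,\delta^2I).$$
Therefore (3) gives
$$P(x,\cdot)\ge\frac1{2e}\int\mathcal N(\bar x\mid x,\delta^2I)\,\mathcal N(\cdot\mid\mu(\bar x),\sigma^2I)\,d\bar x.$$
If $|x-x'|\le\delta$, the laws $\mathcal N(x,\delta^2I)$ and $\mathcal N(x',\delta^2I)$ have common mass at least $1/2$. We may thus take $\omega=1/(4e)$. Since $m\delta^2\le1$, this proves Proposition 2. ∎

### A.2 Smooth orbital kernel

**The inequality $g\le1$.** Fix $z=(x,v)$, and put $G=\nabla U(x)$ and $V=|v|+\varepsilon|G|$. For $h\in[0,\varepsilon]$, write $\Phi_h(z)=(x_h,v_h)$ and $e_h=\nabla U(x_h)-G$. With dots denoting derivatives in $h$,
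$$x_h=x+hv-\tfrac{h^2}2G,\qquad v_h=\dot x_h-\tfrac h2e_h,\qquad\dot v_h=-\nabla U(x_h)+\tfrac12(e_h-h\dot e_h).$$
Consequently,
$$\frac d{dh}H(\Phi_hz)=\tfrac h2\nabla U(x_h)\cdot e_h+\tfrac12v_h\cdot(e_h-h\dot e_h).$$
We have $|\dot x_h|\le V$, so $|e_h|$ and $h|\dot e_h|$ are at most $L\varepsilon V$. Since $L\varepsilon^2\le1$, also $h|\nabla U(x_h)|\le2V$ and $|v_h|\le\frac32V$. The derivative is thus at most $\frac52L\varepsilon V^2$ in absolute value.

It follows that $E(\tau)=H(\Phi_{\tau\varepsilon}z)$ is $\frac12D(z)$-Lipschitz on $[0,1]$. Average the bounds $E(\tau)\le E(0)+\tau D/2$ and $E(\tau)\le E(1)+(1-\tau)D/2$ with weights $1-\tau$ and $\tau$. This gives
$$E(\tau)\le(1-\tau)E(0)+\tau E(1)+\tau(1-\tau)D(z).$$
Applied at $z_j$, this is the inequality $g\le1$. We also record that
$$\Big|\frac d{d\tau}x_{\tau\varepsilon}\Big|\le\varepsilon V\le\sqrt{D(z)/(5L)}.\tag{6}$$

**Invariance.** Near any phase, $s$ stays in a single interval $[j,j+1]$. Hence $(z_0,t)\mapsto(\Gamma_{s(t)}z_0,t)$ is a smooth volume-preserving diffeomorphism, and $q$ is smooth and positive.

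For fixed $z_0$, the circle diffeomorphism $M$ carries $q\,dt$ to a multiple of Lebesgue measure, and $\zeta$ is constant. Therefore
$$\phi_\theta(z_0,t)=\big(z_0,\ M^{-1}(M(t)+\theta\zeta)\big)$$
is a smooth flow preserving $q$. Algorithm 2 is the map $F_{1/2}$ of Proposition 1.

**Queries.** The position of $z'$ is determined by queries at $x$ and at the $N+1$ orbit positions. Their locations depend only on $(x,\xi)$ and on gradients. So $T=N+2$ and $k=0$.

**Sensitivity.** Move $a$ along a line at unit speed in $\|\cdot\|_\infty$, and write $\partial$ for the derivative along it. The orbit and the $D_j$ do not change, and each energy changes at speed at most $1$. Hence, at any fixed phase,
$$|\partial\log q|\le1,\quad|\partial M|\le2,\quad|\partial\log g|\le2,\quad|\partial\chi(u/g)|\le4/\eta,\quad|\partial\zeta|\le4.$$
Differentiating $M(t')=M(t)+\zeta\chi/2$ gives
$$M'(t')\,|\partial t'|\le6+2/\eta\le8/\eta.$$

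Where $S>B+1$, we have $t'=t$ locally, so $\partial t'=0$. Elsewhere we use $S\ge H_j+D_j-H_i$, valid for all $i,j$. It shows that both $\max_jH_j-\min_jH_j$ and $\max_jD_j$ are at most $B+1$. By (4), $1/M'(t')\le e^{5(B+1)/4}$. Together with (6) and the bound on $s'$, this yields
$$|\partial y|\le\frac{4N}\eta\sqrt{\frac{B+1}{5L}}\cdot\frac8\eta\,e^{5(B+1)/4}\le50N\eta^{-2}L^{-1/2}e^{2B}.$$

**Acceptance.** Since $q(z_0,\cdot)$ is even, $M(0)=0$ and $M(1/2)=1/2$. Thus $M$ maps $I_0$ and $I_1$ affinely onto arcs centered at $0$ and $1/2$, whose lengths are in the ratio $e^{-H_0}:e^{-H_N}$. A half-turn sends a uniform point of the first arc into the second with probability $\min\{1,e^{H_0-H_N}\}$, and symmetrically for the second arc.

On $I_0$ we have $z=z_0$, and on $I_1$ we have $z=z_N$. On both arcs $g=1$, so the full half-turn is made whenever $S\le B$ and $u\le1-\eta$. This proves Theorem 1. ∎

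### A.3 Speed limit

For $i<T$, write $r_i(a)=|x_i(a)-y(a)|$. Exactness enters only through the following lemma.

**Lemma 1** (A fixed staircase). *Let $\delta>0$. Let $b:\mathbb R\to[0,\infty)$ be smooth, constant on $(-\infty,\delta]$ and zero for large arguments, with $|b''|\le\lambda$. Fix $a\in\mathbb R^T$ with $a_0=0$. Let $\mathcal E(b,a)$ be the set of inputs $(x,\xi)$ such that*
$$b(t)=a_i\quad\text{whenever }i<T\text{ and }|t-r_i(a)|<\delta.$$
*Then $\mathbb P(\mathcal E(b,a))\le e^{-b(0)}$.*

*Proof.* For $o\in\mathbb R^d$, let $U_o=U+b(|\cdot-o|)$. The perturbation is smooth and compactly supported. At radius $t$, the eigenvalues of its Hessian are among $b''(t)$ and $b'(t)/t$. Both are at most $\lambda$ in absolute value, because $b'(0)=0$. So the sampler is exact for $U_o$.

Suppose that $(x,\xi)\in\mathcal E(b,a)$ and $|y(a)-o|<\delta$. Then $U_o=U+a_i$ near $x_i(a)$ for each $i<T$. By induction on $i$, the true run on $U_o$ coincides with the run on $U$ with offsets $a$. Also $U_o(x)=U(x)$, since $a_0=0$. Exactness for $U_o$, with its normalizing constant canceled, gives
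$$\iint\mathbf 1_{\mathcal E(b,a)}\mathbf 1_{\{|y(a)-o|<\delta\}}\,e^{-U(x)}dx\,\nu(d\xi)\le\int_{|y-o|<\delta}e^{-U_o(y)}dy=e^{-b(0)}\int_{|y-o|<\delta}e^{-U(y)}dy.$$
Integrate over $o$, then divide by $\int e^{-U}$ and by the volume of a $\delta$-ball. ∎

We will cover the event in Theorem 2 by finitely many sets $\mathcal E(b,a)$. In particular, the bound holds for its outer probability.

**Step 1: the staircases.** Set
$$\rho=\frac rT,\qquad J=16T(k+1),\qquad\ell=\frac rJ,\qquad\gamma=\frac{\lambda\ell^2}{40},\qquad\delta=\frac\ell{10}.$$
Choose a smooth nonincreasing $\beta$ that equals $1$ on $(-\infty,\frac13]$ and $0$ on $[\frac23,\infty)$, with $|\beta''|\le40$. It exists because the piecewise quadratic transition has $|\beta''|=36$, and can be slightly compressed and mollified.

For $1\le j\le J$, put $\beta_j(t)=\gamma\beta(t/\ell-j+1)$ and $t_j=(j-\frac12)\ell$. The function $\beta_j$ varies only on its *ramp* $[t_j-\ell/6,\,t_j+\ell/6]$. The ramps are disjoint, so every $b=\sum_j\alpha_j\beta_j$ with $\alpha\in[0,1]^J$ satisfies the assumptions of Lemma 1.

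In Steps 2–5, fix an input with $|y(0)-x|\ge r$, sensitivity at most $\Lambda$, and feedback at most $k$.

**Step 2: a radius beyond which queries are sparse.** We use a rising-sun argument. Let
$$Q(t)=\#\{i<T:|x_i(0)-x|\le t\},$$
and let $R\ge0$ maximize $Q(t)-t/\rho$. The maximum is attained at a jump of $Q$, and it is at least $Q(0)\ge1$. Since $Q\le T$, we get
$$R\le r-\rho,\qquad Q(R+t)-Q(R)\le t/\rho\quad(t\ge0).\tag{7}$$

**Step 3: the fixed point.** For $a\in[0,J\gamma]^T$, let
$$A(a)=\min\{(r_0(a)-R)_+,\ r\}.$$
Let $\alpha_j(a)$ be the following number, clipped to $[0,1]$:
$$\min\Big\{\frac{A(a)}\ell-j,\ \ \min_{i<T}\frac{6|r_i(a)-t_j|}\ell-2\Big\}.$$
These coefficients have two properties.

- **(a)** If $\alpha_j(a)>0$, then $j\ell<A(a)$, and every $r_i(a)$ is at distance more than $\ell/6$ from ramp $j$.
- **(b)** If $j\le A(a)/\ell-1$ and no $r_i(a)$ lies in $((j-1)\ell,j\ell)$, then $\alpha_j(a)=1$.

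Define $\Psi(a)_i=\sum_j\alpha_j(a)\beta_j(r_i(a))$. The sensitivity is finite, so $\Psi$ is a continuous map of $[0,J\gamma]^T$ into itself. By Brouwer's theorem, it has a fixed point $a^*$. From now on, $A$, $r_i$ and $\alpha_j$ denote their values at $a^*$.

By (a), $a_i^*>0$ implies $r_i<A$. Since $r_0\ge A$, we have $a_0^*=0$.

If $r_i<A<r$, then $A>0$ and hence $r_0=R+A$. The triangle inequality then gives
$$R<|x_i(a^*)-x|<R+2A.\tag{8}$$

**Step 4: the staircase is tall.** We claim that $A\ge\rho/2$. If $a^*=0$, then $r_0\ge r$, and (7) gives $A\ge\rho$.

Otherwise, let $i$ be the first index with $a_i^*>0$. The earlier answers are unchanged, so $x_i(a^*)=x_i(0)$. If $A<\rho/2$, then (8) and (7) give
$$1\le Q(R+2A)-Q(R)\le2A/\rho<1,$$
a contradiction. This proves the claim.

Next, at most $2A/\rho+k$ indices satisfy $r_i<A$. For $A<r$, this follows from (7) and (8), because all but at most $k$ queries satisfy $x_i(a^*)=x_i(0)$. For $A=r$, it follows from $T=A/\rho$.

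Put $n=\lfloor A/\ell\rfloor$. The claim gives $8\le n\le J$, and
$$\#\{i:r_i<A\}\le\frac{2(k+1)A}\rho=\frac A{8\ell}\le\frac n4.\tag{9}$$
By (a), $\alpha_j=0$ for $j>n$. By (b) and (9), at least $n-1-n/4\ge n/2$ of the coefficients equal $1$.

**Step 5: rounding.** Let $K=\lfloor\Lambda\lambda r\rfloor+1$, and define
$$\tilde\alpha_j=\lfloor K\alpha_j\rfloor/K,\qquad b=\sum_j\tilde\alpha_j\beta_j,\qquad\tilde a_i=b(r_i).$$
Then $b(0)\ge n\gamma/2$, $0\le\tilde a_i\le a_i^*$, and $\|\tilde a-a^*\|_\infty\le J\gamma/K$. In particular, $\tilde a_0=0$. The sensitivity bound gives
$$|r_i(\tilde a)-r_i|\le\frac{2\Lambda J\gamma}K=\frac{\Lambda\lambda r}K\cdot\frac\ell{20}\le\frac\ell{20}.$$
By (a), $b$ equals $\tilde a_i$ within distance $\ell/6$ of $r_i$. Since $\ell/20+\delta<\ell/6$, the input belongs to $\mathcal E(b,\tilde a)$.

**Step 6: counting.** For each $n$, the pairs $(b,\tilde a)$ obtained in this way belong to a finite list that does not depend on the input.

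There are at most $(K+1)^n$ choices of $b$. By (9), $\tilde a$ has at most $n$ nonzero entries. By (a), each of them is one of the plateau values $\gamma\sum_{j\ge j_0}\tilde\alpha_j$ with $1\le j_0\le n$. Given $b$, there are therefore at most $(Tn+1)^n\le(2TJ)^n$ choices of $\tilde a$.

By Lemma 1, each pair contributes probability at most $e^{-n\gamma/2}$. The probability in Theorem 2 is thus at most
$$\min\Big\{1,\ \sum_{n\ge8}\omega^n\Big\}\le2\omega,\qquad\omega=2TJ(K+1)e^{-\gamma/2}.$$
Finally,
$$J\le16T^2,\qquad K+1\le2+\Lambda\lambda r,\qquad\frac\gamma2=\frac{\lambda r^2}{20480\,T^2(k+1)^2}.$$
This proves Theorem 2. ∎

**Remark.** For orbital samplers, the Lipschitz condition is needed only for answers that come from actual targets. Let $\mathcal A$ be the set of $a\in[0,J\gamma]^T$ such that some admissible $w$ equals $a_i$ near $x_i$ for every $i$. This set is convex and contains $0$. If $y$ is $\Lambda$-Lipschitz on $\mathcal A$, extend it to the closure by continuity. By (a), $\Psi$ maps the closure into $\mathcal A$, so we may apply Brouwer's theorem there. Both $a^*$ and $\tilde a$ then lie in $\mathcal A$, and the rest of the proof is unchanged.

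### A.4 Well-conditioned targets

Apply Theorem 2 with $U=|x|^2/2$, $\lambda=1/2$ and $r=T(k+1)t$. All the perturbed potentials belong to $\mathcal W$. The resulting probability is at most
$$\min\{1,\ CT^5(2+\Lambda)e^{-ct^2}\}.$$
Integrating this tail shows that the inputs with sensitivity at most $\Lambda$ and feedback at most $k$ contribute at most $CT^2(k+1)^2\log(T(2+\Lambda))$ to $\mathbb E|y-x|^2$.

Both $x$ and $y$ are standard Gaussian, so $\mathbb E|y-x|^4\le48d^2$. By Cauchy–Schwarz, the remaining inputs contribute at most $7$.

The gap bound follows by testing the $d$ coordinate functions and summing. The bound for $n$ steps is the triangle inequality in $L^2$. ∎

### A.5 Sharpness

Take $L=2$, $N=T-2$, $\eta=1/10$, $B=\frac14\log\Lambda$, and
$$\varepsilon=c_0\min\big\{\sqrt{B/d},\ d^{-1/4},\ 1/N\big\},$$
where $c_0\le1/2$ is a small absolute constant. By Theorem 1, the sampler is exact on $\mathcal U_2$ and has sensitivity at most $5000\,T\sqrt\Lambda$. This is at most $\Lambda$ when the exponent $C$ is large.

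Let $U=|x|^2/2$, so that $z=(x,v)$ is standard Gaussian. Put $\kappa=\sqrt{1-\varepsilon^2/4}$ and $\vartheta=2\arcsin(\varepsilon/2)\in[\varepsilon,1.1\varepsilon]$. A leapfrog step rotates the pair $(\kappa x,v)$ by the angle $\vartheta$. For every $j\in\mathbb Z$, the position of $\Phi_\varepsilon^{\,j}z$ is therefore
$$x^{(j)}=x\cos j\vartheta+\kappa^{-1}v\sin j\vartheta.$$

Since $H=\frac12(\kappa^2|x|^2+|v|^2)+\varepsilon^2|x|^2/8$ and the first term is conserved,
$$\sup_j|H(\Phi_\varepsilon^{\,j}z)-H(z)|\le\frac{\varepsilon^2}8\Big(\big|\kappa^{-2}|v|^2-|x|^2\big|+\kappa^{-1}|x\cdot v|\Big).$$
The expectation of the right side is $O(\varepsilon^2\sqrt d+\varepsilon^4d)=O(c_0^2)$. Since $\varepsilon\le\kappa$, we also have
$$\sup_jD(\Phi_\varepsilon^{\,j}z)\le20\varepsilon^2(\kappa^2|x|^2+|v|^2),$$
whose expectation is at most $40c_0^2B$. Finally, each of the vectors $x^{(\pm N)}-x$ is a centered isotropic Gaussian with coordinate variance at least $\sin^2N\vartheta\ge(N\varepsilon/2)^2$.

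Choose $c_0$ small. By Markov's inequality and the lower tail of the $\chi^2$ distribution, the following hold together with probability at least $0.9$:
$$\sup_j|H(\Phi_\varepsilon^{\,j}z)-H(z)|\le0.01,\qquad\sup_jD(\Phi_\varepsilon^{\,j}z)\le B/2,\qquad|x^{(\pm N)}-x|\ge cN\varepsilon\sqrt d.$$
On this event, for $t\in I_0\cup I_1$,
$$S\le2\log T+0.02+B/2\le B,$$
provided that $C$ is large.

The phase is independent of $z$ and lies in $I_0\cup I_1$ with probability $1-\eta$. By part 2 of Theorem 1, the sampler therefore moves at least $cN\varepsilon\sqrt d$ with probability at least
$$0.9\,(1-\eta)^2e^{-0.01}>\tfrac12.$$
Substituting $\varepsilon$ and using $N\ge T/3$ proves Theorem 3. ∎
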